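# Asymmetric Little model: exact ground state energies and an algorithm that reaches them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic bounded the ground state energy of the asymmetric Little model from below by a scaled Sherrington–Kirkpatrick (SK) energy, and from above by the replica symmetric estimate and a refinement of it. We show that, for every aspect ratio, this energy equals the value of a maximization over two bounded Brownian martingales. An algorithm with quadratically many operations reaches it to any fixed accuracy. The SK bound is exact only for square matrices, and we improve it explicitly for all others. The formula and the algorithm extend to independent sub-Gaussian interactions with an arbitrary bounded variance profile, for instance to arbitrary bounded magnitudes with random signs.

**Index Terms:** Little models; ground state energy; message passing; Parisi equation.

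## 1 Introduction

The asymmetric Little model [6, 16] has two layers of binary spins, coupled through an $m\times n$ matrix $H$ of independent standard normals. We assume $m/n\to\alpha\in(0,\infty)$. The zero-temperature limit of the free energy is governed by
$$\xi_p=\max_{x\in\{\pm1/\sqrt n\}^n,\ y\in\{\pm1/\sqrt m\}^m}y^THx .$$

Replica calculations [6] related this model to the SK model, whose ground state energy is $\xi_{SK}\approx0.763$. Stojnic [20] proved that, asymptotically,
$$(1+\sqrt\alpha)\,\xi_{SK}\le \frac{E\xi_p}{\sqrt n}\le(1+\sqrt\alpha)\sqrt{2/\pi}.\tag{1}$$
He also lowered the upper bound, to $2\times0.7688$ when $\alpha=1$. Bates and Sohn [3] extended the lower bound to balanced multi-species models.

Building on Mourrat's bound [19], Chen, Issa and Mourrat [9] identified the limiting free energy at every temperature as a sup–inf over paths. Their reduction for balanced models gives the ground state energy $2\xi_{SK}$ at $\alpha=1$. External fields are treated in [5]. Chen and Sen [10] express this and other matrix norms as zero-temperature limits of solutions of Hamilton–Jacobi equations. These results characterize the optimal value but do not produce a configuration near it.

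On the algorithmic side, Montanari [18], following Subag [21], found near ground states of the SK model under the assumption that the Parisi measure has no gaps. Lopatto [17] proved that assumption; see also [8]. El Alaoui, Montanari and Sellke [11] described the one-species algorithm by a control problem, and Huang and Sellke [14] treated multi-species spherical models.

To state our results, let $W$ be a Brownian motion. A *control* is a nonnegative process $(u_r)_{r\in[0,1]}$, progressively measurable for the filtration of $W$, with $E\int u^2<\infty$ and $|\int_0^1u\,dW|\le1$ almost surely. Put
$$a(u,v)=\int_0^1Eu_r\,\sqrt{Ev_r^2}\,dr,\qquad e(\alpha)=\sup_{u,v\text{ controls}}\big\{a(u,v)+\sqrt\alpha\,a(v,u)\big\}.\tag{2}$$
We prove the following.

- For every $\alpha$, $\xi_p/\sqrt n\to e(\alpha)$, and $O_\varepsilon(n^2)$ operations find $x,y$ within $\varepsilon$ of this value (Theorem 2).
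- The analogous statements hold for every bounded variance profile, with no Gaussian assumption and no block structure (Theorem 2).
- The ratio $e(\alpha)/(1+\sqrt\alpha)$ increases strictly on $[1,\infty)$ from $\xi_{SK}$ to $\sqrt{2/\pi}$. It exceeds $\xi_{SK}$ by an explicit amount whenever $\alpha\ne1$ (Theorem 3).

Our main outside input is [9], and our analysis of the Parisi equation starts from [17]. The argument of [17] controls a certain function $\Gamma$ at the zeros of $\Gamma''$. With two layers one composes two such functions, one of which may be convex where the other is concave. We therefore need an inequality that is valid for both signs of $\Gamma''$ (Lemma 4).

Section 2.1 gives the algorithmic lower bound, and Section 2.2 an upper bound. Sections 2.3 and 2.4 bring the upper bound down to the lower one. Section 3 studies the dependence on $\alpha$, and Section 4 concludes.

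## 2 Asymmetric Little form with arbitrary variances

Fix a constant $L$. Call a symmetric $N\times N$ matrix $J$ with zero diagonal *admissible* if its entries above the diagonal are independent and centered, with
$$\Delta_{ij}:=EJ_{ij}^2\le1,\qquad Ee^{J_{ij}^2/L}\le2 .$$
Then $\|J\|_{\rm op}=O(\sqrt N)$ with probability $1-o(1)$. Let
$$\mathcal H(\sigma)=\tfrac12N^{-3/2}\sigma^TJ\sigma,\qquad \xi(J)=\max_{\sigma\in\{\pm1\}^N}\mathcal H(\sigma)\ge0 .$$
The Little form is the case $J=\begin{pmatrix}0&H^T\\H&0\end{pmatrix}$.

A *profile* consists of a finite set $S$, positive weights $\lambda_s$ of sum one, and a symmetric matrix $\Delta\in[0,1]^{S\times S}$. We write
$$(f,g)=\sum_s\lambda_sf_sg_s,\qquad(\Delta f)_s=\sum_t\lambda_t\Delta_{st}f_t,\qquad Q(f)=\tfrac12(f,\Delta f).$$
For controls $u=(u^s)_{s\in S}$, set $\nu_s(r)=E(u_r^s)^2$ and
$$\mathcal V(u)=\sum_s\lambda_s\int_0^1Eu^s_r\,\sqrt{(\Delta\nu(r))_s}\,dr,\qquad\mathcal E(\Delta)=\sup_u\mathcal V(u).\tag{3}$$
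Since $\int\nu_s\le1$, the Cauchy–Schwarz inequality gives
$$|\mathcal V_\Delta(u)-\mathcal V_{\Delta'}(u)|^2\le\int_0^1\sum_s\lambda_s\big|((\Delta-\Delta')\nu(r))_s\big|\,dr.\tag{4}$$
In the same way, $\mathcal E$ is continuous in $(\lambda,\Delta)$ for fixed $S$.

We regard the variance matrix of $J$ as a profile on $\{1,\dots,N\}$ with uniform weights. Conversely, the *block model* of a profile is the Gaussian $J$ with $EJ_{ij}^2=\Delta_{s(i)s(j)}$ for $i\neq j$, where the fraction of sites with label $s(i)=s$ tends to $\lambda_s$.

### 2.1 Lower-bounding the ground state energy

The algorithm below is the incremental message passing of [11, 18], with site-dependent coefficients. We analyze it by a leave-one-out argument; see [2, 4] for related results.

Let $J$ be admissible with $\Delta_{ij}\ge\delta>0$ for $i\ne j$. Fix finitely many controls $u^s$ and give site $i$ the control $u^{s(i)}$. In subscripts we write $i$ for $s(i)$.

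**Discretization.** Let $K$ be a large power of two and $Z_k=\sqrt K(W_{k/K}-W_{(k-1)/K})$. By martingale convergence and smoothing, $u^s$ is approximated arbitrarily well in $L^2(dr\,dP)$ by a process equal to $\sqrt K\,a_{s,k}(Z_1,\dots,Z_{k-1})$ on the $k$th interval of length $1/K$. Here $a_{s,k}$ lies between two positive constants and is smooth with bounded derivatives. Put
$$f_{s,0}=1,\quad f_{s,k}(z)=a_{s,k}(z_1,\dots,z_{k-1})z_k,\quad \bar a_{s,k}=Ea_{s,k}(Z),\quad d_{i,k}^2=\frac1N\sum_j\Delta_{ij}Ef_{j,k}(Z)^2 .$$
The $d_{i,k}$ are bounded above and below. The variables $f_{s,k}(Z)$ are orthogonal in $k$, and for $k,l\ge1$,
$$E\partial_lf_{s,k}(Z)=EZ_lf_{s,k}(Z)=\bar a_{s,k}1_{l=k}.$$

The value (3) of the discretized processes is $N^{-1}\sum_{i,k}\bar a_{i,k}d_{i,k}$, and translations are continuous in $L^2(dr)$. Given $\varepsilon$, we can therefore choose $K$ and the $a_{s,k}$, depending only on $\varepsilon$ and the controls, so that
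$$\frac1N\sum_i\sum_{k=1}^{K-1}\bar a_{i,k+1}d_{i,k}\ge\mathcal V(u)-\varepsilon,\qquad E\Big(\Big|\sum_{k=1}^Kf_{s,k}(Z)\Big|-1\Big)_+^2\le\varepsilon^2.\tag{5}$$

**The iteration.** Let $A=J/\sqrt N$, $b_{i,0}=0$ and $b_{i,k}=N^{-1}\sum_j\Delta_{ij}\bar a_{j,k}/d_{j,k-1}$. For $0\le k<K$ compute
$$d_{i,k}\,z_{i,k+1}=\sum_jA_{ij}f_{j,k}(z_j)-b_{i,k}f_{i,k-1}(z_i).\tag{6}$$
Set $x_i=\sum_{k=1}^Kf_{i,k}(z_i)$ and clip $x_i$ to $[-1,1]$. Then round the coordinates to $\pm1$ one at a time without decreasing $\mathcal H$. This is possible because $\mathcal H$ is affine in each coordinate. Counting an evaluation of one of the fixed functions as one operation, the total cost is $O(N^2)$.

**Analysis.** For a set $I$ of sites and $i\notin I$, define recursively, for $0\le k\le K$,
$$g^I_{i,k+1}=d_{i,k}^{-1}\sum_{j\notin I\cup\{i\}}A_{ij}f_{j,k}\big(g_j^{I\cup\{i\}}\big),\qquad g_i=g_i^\emptyset .$$
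The vector $g_i^I$ does not involve the rows in $I$. If the variables $Y_j$ are independent of row $i$, the Marcinkiewicz–Zygmund inequality gives, for $p\geq 2$,
$$\Big\|\sum_jA_{ij}Y_j\Big\|_p\le C_p\Big(\frac1N\sum_j\|Y_j\|_p^2\Big)^{1/2}.$$
Induction on $k$ and Hölder's inequality yield the following in every $L^p$, uniformly over sets $I$ of bounded size:

- (i) $g_i^I=O(1)$ and $g_i^I-g_i^{I\cup\{j\}}=O(N^{-1/2})$.
- (ii) Setting one entry $A_{jj'}=A_{j'j}$ to zero changes $g^I_i$ by $O(N^{-1/2})$ if $i\in\{j,j'\}$, and by $O(N^{-1})$ otherwise.

In the last case, two of the $Y$'s are $O(N^{-1/2})$ and the rest are $O(N^{-1})$. The same bounds hold if some entries have already been set to zero.

Next, any fixed number of the vectors $g_i$ are asymptotically independent standard Gaussian vectors, uniformly in the sites and with convergence of moments. Indeed, assume this for the first $k$ coordinates, and let $I$ be the set of sites in question. By (i), for $i\in I$ and $l\le k$,
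$$g_{i,l+1}=d_{i,l}^{-1}\sum_{j\notin I}A_{ij}f_{j,l}(g_j^I)+O(N^{-1/2}).$$
Given the entries outside the rows in $I$, these are sums of independent vectors, and they are independent for different $i$. By the induction hypothesis for pairs of sites, their conditional covariance matrices tend to the identity. Lyapunov's central limit theorem completes the induction. In particular, averages of continuous, polynomially bounded functions of the $g_i$, with bounded deterministic weights, obey the law of large numbers.

We claim that
$$\sum_jA_{ij}f_{j,k}(g_j)=d_{i,k}g_{i,k+1}+b_{i,k}f_{i,k-1}(g_i)+o_{L^2}(1).\tag{7}$$
Let $\tilde g_j$ be $g_j$ computed with $A_{ij}=0$. Then, exactly,
$$g_{j,l}-\tilde g_{j,l}=A_{ij}f_{i,l-1}(g_i^{\{j\}})/d_{j,l-1}.$$
Taylor's formula and (i) give
$$\sum_jA_{ij}\big(f_{j,k}(g_j)-f_{j,k}(\tilde g_j)\big)=\sum_{l=1}^kf_{i,l-1}(g_i)\sum_j\frac{A_{ij}^2\,\partial_lf_{j,k}(g_j^{\{i\}})}{d_{j,l-1}}+O(N^{-1/2}).$$
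By independence and the law of large numbers, the inner sum is $b_{i,k}1_{l=k}+o(1)$.

It remains to bound $\sum_jA_{ij}Y_j$, where $Y_j=f_{j,k}(\tilde g_j)-f_{j,k}(g_j^{\{i\}})$. This variable is $O(N^{-1/2})$ and is independent of $A_{ij}$. For $j\ne j'$, the expectation $E[A_{ij}A_{ij'}Y_jY_{j'}]$ is unchanged if we subtract from $Y_j$ its value at $A_{ij'}=0$, and from $Y_{j'}$ its value at $A_{ij}=0$. By (ii) this expectation is $O(N^{-3})$. Hence $E(\sum_jA_{ij}Y_j)^2=O(N^{-1})$, which proves (7).

Now compare (6) with (7). We have $\|A\|_{\rm op}=O(1)$ and
$$|f_{s,k}(z)-f_{s,k}(g)|\le C|z_k-g_k|+C|g_k|\min(1,|z_{<k}-g_{<k}|).$$
Induction shows that $N^{-1}\sum_i|z_{i,k}-g_{i,k}|^2\to0$ in probability, and likewise for the values of $f_{i,k}$. For $1\le k\le l\le K$, (7) and the law of large numbers give
$$\frac1N\sum_{i,j}f_{i,l}(z_i)A_{ij}f_{j,k}(z_j)=1_{l=k+1}\,\frac1N\sum_i\bar a_{i,k+1}d_{i,k}+o_P(1).$$
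By (5), $\mathcal H(x)\ge\mathcal V(u)-\varepsilon-o_P(1)$, and clipping costs $O(\varepsilon)+o_P(1)$. After adjusting $\varepsilon$ we have proved the following.

**Lemma 1.** *Fix $\delta,\varepsilon>0$ and finitely many controls. For admissible $J$ with $\Delta_{ij}\ge\delta$ off the diagonal, the algorithm returns $\sigma\in\{\pm1\}^N$ with $\mathcal H(\sigma)\ge\mathcal V(u)-\varepsilon$ with probability $1-o(1)$. This holds uniformly in the law of $J$ and in the labels.*

### 2.2 Upper-bounding the ground state energy

A *path* is a bounded, nondecreasing, right-continuous function $q:[0,1)\to[0,\infty)$. Let $\gamma(t)=|\{\zeta:q(\zeta)\le t\}|$, take $T\ge\sup q$, and solve the Parisi equation
$$\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(T,x)=\log\cosh x-T/2 .$$
The choice of $T$ is immaterial. Put $B=\Phi_x$ and $C=\Phi_{xx}$, and let $dX=\gamma B(t,X)\,dt+dW$ with $X_0=0$. Define
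$$\psi(q)=-2\Phi(0,0),\qquad\Gamma_q(t)=EB(t,X_t)^2 .$$

We use the following standard facts; see [1] and [17, Section 2].

- $\Phi$ is even in $x$, $|B|\le1$ and $0<C\le1$.
- The $x$-derivatives of positive order are bounded and continuous. They converge uniformly, as does $X$, when uniformly bounded paths converge in $L^1$.
- $X_t$ has a positive density for $t>0$, and $dB=C\,dW$ along $X$.
- $\Gamma$ is $C^1$, with $\Gamma(0)=0$ and $\Gamma'=EC^2>0$. It is $C^3$ where $\gamma$ is constant, with derivatives given by Itô's formula.

Let $\mathcal D=\partial_t+\frac12\partial_x^2+\gamma B\partial_x$, so that $\mathcal DB=0$ and $\mathcal DC=-\gamma C^2$. For a second path $\tilde q$ let $d=\|q-\tilde q\|_1=\|\gamma-\tilde\gamma\|_1$. Then
$$\mathcal D(\tilde B-B)=(\gamma B-\tilde\gamma\tilde B)\tilde C,\qquad\mathcal D(\tilde\Phi-\Phi)=\tfrac12(\gamma-\tilde\gamma)\tilde B^2-\tfrac12\gamma(\tilde B-B)^2 .$$
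The Feynman–Kac formula and Gronwall's inequality show that $\tilde B-B$ and $\tilde X-X$ are $O(d)$, and that
$$\|\Gamma_{\tilde q}-\Gamma_q\|_\infty=O(d),\qquad\psi(\tilde q)-\psi(q)=\int_0^1\!\int_{q(\zeta)}^{\tilde q(\zeta)}\Gamma_q(t)\,dt\,d\zeta+O(d^2).\tag{8}$$

For a block model let $F(\beta)=\lim N^{-1}E\log\big(2^{-N}\sum_\sigma e^{\beta N\mathcal H(\sigma)}\big)$. We recall the following result.

**Theorem 1** ([9, Theorem 1.1 and Proposition 2.2]). *The functional $\psi$ is convex on the cone of paths. For $|S|\ge2$, the limit $F(\beta)$ exists and*
$$F(\beta)=\frac{\beta^2}2Q(\mathbf 1)-\frac12\sup_p\inf_q\Big\{\sum_s\lambda_s\Big(\psi(q_s)-\int_0^1p_sq_s\Big)+\beta^2\int_0^1Q(p)\Big\},$$
*where $p$ and $q$ range over families of paths indexed by $S$.*

In the notation of [9], $2t=\beta^2$, $\psi_\circ(q)=\psi(2q)/2$, and the overlap variable is $\lambda_sp_s$.

From now until Lemma 6, assume $|S|\ge2$ and **all $\Delta_{st}>0$**. Given $q=(q_s)$, write $\Gamma_s=\Gamma_{q_s}$ and $p_s=\Gamma_s\circ q_s$. Let $\mathcal G(q)$ be the expression in braces at this pair $(p,q)$. By (8) and convexity,
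$$\psi(\tilde q_s)\ge\psi(q_s)+\int p_s(\tilde q_s-q_s)\quad\text{for every path }\tilde q_s.\tag{9}$$
So for this $p$ the infimum is attained at $q$, and
$$F(\beta)\le\tfrac12\beta^2Q(\mathbf 1)-\tfrac12\mathcal G(q).\tag{10}$$

By compactness in $L^1$, $\mathcal G$ has a maximizer among paths bounded by $\beta^2+1$. Replace one component $q_s$ of it by $\tilde q_s=\beta^2(\Delta p)_s$. Then $\mathcal G$ increases by
$$\lambda_s\Big[\psi(\tilde q_s)-\psi(q_s)-\int p_s(\tilde q_s-q_s)\Big]+\tfrac12\beta^2\lambda_s^2\Delta_{ss}\|\tilde p_s-p_s\|_2^2 .$$
By (9) and maximality, $\tilde p_s=p_s$, and the new family is again a maximizer. Doing this for each $s$ gives a maximizer with
$$q=\beta^2\Delta p,\qquad p_s=\Gamma_s\circ q_s.\tag{11}$$
Since the $\Gamma_s$ are strictly increasing and all $\Delta_{st}>0$, the components of $q$ jump simultaneously. Likewise, either $q(0)=0$ or all $q_s(0)>0$.

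By (11), any other family $\tilde q$ satisfies
$$\mathcal G(\tilde q)-\mathcal G(q)=\sum_s\lambda_s\Big[\psi(\tilde q_s)-\psi(q_s)-\int\tilde p_s(\tilde q_s-q_s)\Big]+\beta^2\int Q(\tilde p-p).$$
Let $a\in\mathbb R^S$ be an endpoint of a jump of $q$, or $q(1-)$, or $q(0)$ when the latter is nonzero. On an interval of length $\epsilon$ adjacent to the corresponding $\zeta$, replace $q$ by a constant vector $t$ near $a$. Take $t$ inside the jump, above $q(1-)$, or below $q(0)$, respectively, so that monotonicity is preserved.

Outside this interval $\tilde p-p=O(\epsilon)$ by (8). Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$\sum_s\lambda_s\int_{a_s}^{t_s}\big(\Gamma_s(r)-\Gamma_s(t_s)\big)dr+\beta^2Q\big(\Gamma(t)-\Gamma(a)\big)\le0 .$$
Take $t_s=a_s\pm h\eta_s/\Gamma_s'(a_s)$ with $\eta\ge0$, and let $h\to0$. We obtain the following.

**Lemma 2.** *There is a family of paths satisfying (10) and (11) such that, at each of the points $a$ listed above,*
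$$\beta^2(\eta,\Delta\eta)\le\sum_s\lambda_s\eta_s^2/\Gamma_s'(a_s)\qquad\text{for all }\eta\ge0.\tag{12}$$

### 2.3 Excluding jumps in the upper bound

In this subsection $j$ and $k$ denote functions. Consider one path and a time interval on which $\gamma=\mu$ is constant. Define
$$z=-\frac{C_x}{2C},\quad c=\mu C,\quad k=z-\mu B,\quad j=k_x=z_x-c,\quad\ell=zj-j_x ,$$
and write the density of $X_t$ as $e^{\mu\Phi-V}$. The next lemma is taken from Lopatto's work [17, Propositions 3.1 and 4.1]. We believe that the monotonicity of $j/C$ also originates there, in an earlier version. We include a proof.

**Lemma 3.** *For a path with finitely many values, $t>0$ and $x\ge0$,*
$$j\ge0,\qquad\ell\ge0,\qquad(j/C)_x\ge0,\qquad V_{xx}\ge1/t,\qquad V_{xxx}\le0 .$$
*In particular, $z\ge\mu B\ge0$.*

*Proof.* The Feynman–Kac formula for $\mathcal DC=-\gamma C^2$ gives $C\asymp e^{-2|x|}$. Differentiating this equation gives, inductively, $\partial_x^iC=O(e^{-2|x|})$. So $z$ and all its $x$-derivatives are bounded.

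Put $\mathcal D'=\mathcal D-2z\partial_x$ and $r=j_x+2zj=C(j/C)_x$. Using $\mathcal Df_x=(\mathcal Df)_x-cf_x$, we find $\mathcal Dz=\mathcal Dk=2zj$, and then
$$\mathcal D'j=(c+2j)j,\qquad\mathcal D'\ell=(c+5j)\ell-3zj^2,\qquad\mathcal D'r=(4c+8j)r-12zj(c+j).$$
At the terminal time $\mu=1$ and $j=\ell=r=0$. When $\mu$ drops by $h$ in backward time, $j$, $\ell$ and $r$ increase by $hC$, $3hzC$ and $0$. The maximum principle gives $j\ge0$, and hence $z\ge0$ on $x\ge0$. Applied on the half-line to the odd functions $\ell$ and $r$, it then gives $\ell,r\ge0$.

The function $e^{-V}$ starts as a multiple of the heat kernel and solves the heat equation between jumps of $\gamma$. At a jump of size $h$ it is multiplied by $e^{-h\Phi}$. Its representation as an expectation over a Brownian bridge shows that $V-x^2/2t$ has bounded $x$-derivatives of every positive order.

Between jumps, $f=V_{xxx}$ solves $f_t=\frac12f_{xx}-V_xf_x-3V_{xx}f$. At a jump it gains $hC_x$, which is nonpositive on $x\ge0$. Thus $V_{xxx}\le0$ there. Since $V_{xx}$ is then nonincreasing and $V_x-x/t$ is bounded, $V_{xx}\ge1/t$. ∎

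**Lemma 4.** *Let $q$ be any path with $\gamma=\mu\in(0,1)$ on $(a,b)$, and put $\kappa=\Gamma''/\Gamma'$. Then on $(a,b)$*
$$\kappa'>\tfrac12\kappa^2+\kappa|\kappa| .$$

*Proof.* Suppose first that $q$ has finitely many values, and fix $t$. Let $\langle\cdot\rangle$ be the average for the probability density proportional to $w=C^2e^{\mu\Phi-V}$. Put
$$R=k+V_x,\qquad U=-w_x/w=3z+R,\qquad Y=RR_x-\tfrac12V_{xxx},\qquad\phi=4z^2-2c .$$
All pointwise inequalities below refer to $x\ge0$, and all averaged functions are even. By Lemma 3,
$$0\le k\le R,\qquad 0\le j\le R_x,\qquad Y\ge RR_x\ge x/t^2,\qquad\phi_x=12zc+8zj\ge0 .$$

The weight $w$ has Gaussian tails, so $\langle g_x\rangle=\langle Ug\rangle$ for the functions $g$ used below. The choices $g=zc$ and $g=zj$ give
$$\langle cz_x\rangle=\langle5z^2c+zcR\rangle,\qquad\langle jz_x\rangle=\langle2z^2j+zjR+z\ell\rangle.\tag{13}$$

*Step 1: a formula for $\kappa'$.* We have $\mathcal D(C^2g)=C^2(\phi g+\mathcal Dg-4zg_x)$ and $\mathcal D\phi=16z^2j+4z_x^2+2c^2$. Hence $\kappa=\langle\phi\rangle$ and
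$$\kappa'=\operatorname{Var}\phi+\langle4z_x^2+2c^2-48z^2c-16z^2j\rangle.\tag{14}$$
Define
$$\tau(x)=\frac1{w(x)}\int_x^\infty(\phi-\kappa)w,\qquad\mathcal Lg=(Ug-g_x)_x .$$
Integration by parts gives $\operatorname{Cov}(\phi,f)=\langle\tau f_x\rangle$, and therefore $\langle\tau\mathcal Lg\rangle=\langle\phi_xg\rangle$. Using $z_{xx}=-2zc+zj-\ell$, we compute
$$\begin{aligned}\mathcal Lz&=8zc+5zj+\ell+(zR)_x,\\ \mathcal LR&=2Y+\ell-zj+3(zR)_x,\\ \mathcal Lk&=2zj+\ell+3z_xk+Rj+R_xk.\end{aligned}\tag{15}$$
Thus $\phi_x=Y-\ell+\frac12\mathcal L(3z-R)$, and so
$$\operatorname{Var}\phi=\big\langle\tau(Y-\ell)+\tfrac12\phi_x(3z-R)\big\rangle .$$
Insert this in (14), and use six times the first identity in (13) and four times the second. The result is $\kappa'=\langle\tau(Y-\ell)+j\phi+4z\ell\rangle$. Since $\langle j\phi\rangle=\kappa\langle j\rangle+\langle\tau(zj-\ell)\rangle$,
$$\kappa'-\kappa\langle j\rangle=\big\langle\tau(Y+zj)+(4z-2\tau)\ell\big\rangle.\tag{16}$$
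This is a form of the covariance identity [17, (1.15)]. We need a quantitative lower bound on its right side.

*Step 2: $0\le\tau\le\frac32z$.* An even function of mean zero that is nondecreasing on $x\ge0$ has nonnegative tail integrals. Applied to $\phi-\kappa$, this gives $\tau\ge0$. The function $\frac32(Uz-z_x)-(\phi-\kappa)$ has tail integral $(\frac32z-\tau)w$. It is of the same kind, because its derivative is
$$\tfrac32\mathcal Lz-\phi_x=\tfrac32(zR)_x+\tfrac32\ell-\tfrac12zj\ge0 .$$

*Step 3: a test function.* By Lemma 3, the ratio $j/z_x=j/(c+j)$ is nondecreasing. Let $\theta\in[0,1)$ be its value at $x=0$. Then $\theta z_x\le j$, and integration gives $\theta z\le k$ and $z_xk\le zj$. So (15) yields
$$\mathcal Lk\le5zj+\ell+2Y,\qquad\theta\mathcal LR\le8Y+\ell .$$
Therefore $g=k/5+\theta R/15$ satisfies $\mathcal Lg\le zj+\frac{14}{15}Y+\frac4{15}\ell$. By (16) and Step 2,
$$\kappa'-\kappa\langle j\rangle-\tfrac1{15}\langle\tau Y\rangle\ \ge\ \langle\phi_xg+\tfrac35z\ell\rangle\ \ge\ \theta\big\langle\tfrac{12}5z^2c+\tfrac85z^2j+\tfrac8{15}zz_xR+\tfrac35z\ell\big\rangle .$$
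Adding the two identities in (13) gives
$$\langle z_x^2\rangle=\langle5z^2c+2z^2j+zz_xR+z\ell\rangle .$$
So the lower bound is always at least $\frac{12}{25}\theta\langle z_x^2\rangle$. If $\theta\ge\frac13$, then $c\le2j$, and it is at least $\frac8{15}\theta\langle z_x^2\rangle$.

*Step 4: comparison with $\langle j\rangle^2$.* Let $\rho=(C(t,x)/C(t,0))^{1/2}$, so that $\rho_x=-z\rho$. Under $\langle\cdot\rangle$, the variable $\rho$ has a density on $(0,1)$ proportional to $\rho^2\cdot w/(\rho^3z)$. The second factor is nonincreasing in $x\geq 0$, because $(w/\rho^3)_x=-Rw/\rho^3$. Hence $\rho$ stochastically dominates the law with density $3\rho^2$. In particular $\langle1/\rho\rangle\le\frac32$ and $\langle\rho^2\rangle\ge\frac35$.

Since $(j\rho)_x=-\ell\rho\le0$, we get $\langle j\rangle\le\frac32j(t,0)$. Also $\langle c\rangle\ge\frac35c(t,0)$. Consequently $\langle j\rangle\le\frac{5\theta}{2+3\theta}\langle z_x\rangle$, and
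$$\tfrac12\langle j\rangle^2\le\frac{25\theta}{2(2+3\theta)^2}\cdot\theta\langle z_x^2\rangle .$$
The fraction is at most $\frac{25}{54}<\frac{12}{25}$ for $\theta\le\frac13$, and at most $\frac{25}{48}<\frac8{15}$ for all $\theta$. With Step 3 and $Y\ge x/t^2$, this gives
$$\kappa'\ge\kappa\langle j\rangle+\tfrac12\langle j\rangle^2+\frac{\operatorname{Cov}(\phi,x^2)}{30t^2}.\tag{17}$$

*Step 5: conclusion.* Since $U\ge4z-\mu B$,
$$\langle j\rangle-\kappa=\langle z_x+c-4z^2\rangle=\langle(z+\mu B)U-4z^2\rangle\ge\langle\mu B(3z-\mu B)\rangle\ge0 .$$
So $\kappa\langle j\rangle+\frac12\langle j\rangle^2$ is at least $\frac32\kappa^2$ when $\kappa\ge0$. It is always at least $-\frac12\kappa^2$. Thus
$$\kappa'\ge\tfrac12\kappa^2+\kappa|\kappa|+\frac{\operatorname{Cov}(\phi,x^2)}{30t^2}.$$

Approximate a general path by paths with finitely many values that keep $\gamma=\mu$ on $(a,b)$. Every term is built from expectations of polynomials in $X_t$ and the $x$-derivatives of $\Phi$, so the inequality passes to the limit. The limiting $\phi$ is nondecreasing in $|x|$. It is not constant, since $\phi(t,0)<0$ while $\phi\ge-2\mu C\to0$ at infinity. Hence the covariance is positive. ∎

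To apply Lemma 4 to all layers at once, define for $x,y>0$
$$M(x,y)=\frac{x+\sqrt{xy}+y}3\quad(x\ge y),\qquad M(x,y)=\frac3{1/x+1/\sqrt{xy}+1/y}\quad(x\le y).$$
Both branches are concave, the second being a harmonic mean of concave functions. They agree to first order on the diagonal. So $M$ is concave and homogeneous, hence superadditive and nondecreasing. Moreover,
$$M(1/x,1/y)=1/M(x,y).$$

In the setting of Lemma 4 we have
$$\frac{\Gamma(b)-\Gamma(a)}{b-a}<M\big(\Gamma'(a),\Gamma'(b)\big).\tag{18}$$
Indeed, $\kappa'>-\kappa^2/2$ says that $\sqrt{\Gamma'}$ is strictly convex. Integrating the square of its chord gives (18) when $\Gamma'(a)\ge\Gamma'(b)$.

Otherwise let $\omega=(\Gamma')^{-3/2}$, whose chord has negative slope. At an interior minimum of $\omega$ minus its chord, we would have $\kappa>0$ and $\omega''=\frac32\omega(\frac32\kappa^2-\kappa')<0$, which is impossible. So $\omega$ lies strictly above its chord. Integrating the chord to the power $-2/3$ gives (18).

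**Lemma 5.** *The paths of Lemma 2 are continuous, and $q(0)=0$.*

*Proof.* Suppose $q$ jumps from $a$ to $b$ at $\mu\in(0,1)$. The increments $\delta q$ and $\delta p$ are positive and satisfy $\delta q=\beta^2\Delta\,\delta p$. Also $\gamma_s=\mu$ on $(a_s,b_s)$.

Let $f$ be a positive Perron eigenvector of the map $f\mapsto(\beta^2\Gamma_s'(a_s)(\Delta f)_s)_s$. Taking $\eta=f$ in (12) shows that its eigenvalue is at most one. Thus $\beta^2(\Delta f)_s/f_s\le1/\Gamma_s'(a_s)$. Let $g$ be the corresponding vector at $b$.

We now argue as in Kingman's inequality [15], with $M$ in place of the geometric mean. By (18) and the properties of $M$,
$$\frac{\delta q_s}{\delta p_s}>M\Big(\frac1{\Gamma_s'(a_s)},\frac1{\Gamma_s'(b_s)}\Big)\ge\beta^2\sum_t\lambda_t\Delta_{st}M_{st},\qquad M_{st}:=M\Big(\frac{f_t}{f_s},\frac{g_t}{g_s}\Big)=\frac1{M_{ts}} .$$
Multiply by $\lambda_s\delta p_s^2$, sum over $s$, and use $M_{st}\delta p_s^2+M_{ts}\delta p_t^2\ge2\delta p_s\delta p_t$. This gives
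$$(\delta p,\delta q)>\beta^2(\delta p,\Delta\,\delta p)=(\delta p,\delta q),$$
a contradiction.

If $q(0)\ne0$, then $\gamma_s=0$ and $\Gamma_s''=EC_x^2>0$ on $(0,q_s(0))$. So $p_s(0)<q_s(0)\Gamma_s'(q_s(0))$ for every $s$. By (11), this contradicts (12) with $\eta=p(0)$. ∎

### 2.4 Lowering the upper bound to the algorithmic value

Let $T_s=q_s(1-)$ and $P_s=p_s(1-)$. At time $T_s$ we have $C=1-B^2$, so $(1-P_s)^2\le\Gamma_s'(T_s)$. Taking $\eta=\mathbf 1-P$ in (12) gives
$$\beta^2Q(\mathbf 1-P)\le\tfrac12.\tag{19}$$

If $P=0$, let $u=0$. Otherwise, by Lemma 5, the range of $p$ is a monotone curve from $0$ to $P$. Parametrize it as $\pi(r)$, $r\in[0,1]$, with $(\mathbf 1,\pi(r))=r(\mathbf 1,P)$. Put $h=\beta^2\Delta\pi$. Then $\pi_s=\Gamma_s(h_s)$, and almost everywhere $h_s'$ lies between a positive constant and $\beta^2$. Define
$$u_r^s=\sqrt{h_s'(r)}\;C_s\big(h_s(r),X^s_{h_s(r)}\big).$$

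With respect to the Brownian motion $\int_0^r(h_s')^{-1/2}dW_{h_s}$, this is a control: its stochastic integral is $B_s(T_s,X^s_{T_s})$. Moreover, $\nu_s=h_s'\Gamma_s'(h_s)=\pi_s'\le\beta^2$ and $\Delta\nu=h'/\beta^2$. Therefore
$$\beta\,\mathcal V(u)=\sum_s\lambda_s\int_0^{T_s}EC_s(t,X_t^s)\,dt .$$

Suppressing the index $s$, Itô's formula gives
$$\Phi(0,0)=E\log\cosh X_T-\frac T2-\frac12\int_0^T\gamma\Gamma,\qquad E[X_T\tanh X_T]=\int_0^T(\gamma\Gamma+EC).$$
Since $\log\cosh x\le x\tanh x$, it follows that
$$-\frac{\psi(q)}2\le\int_0^T EC+\frac12\int_0^T\gamma\Gamma-\frac T2 .$$

Along the curve we have $(\pi,h')=\beta^2Q(\pi)'$. Hence
$$\sum_s\lambda_s\int_0^{T_s}\gamma_s\Gamma_s=\int_0^1\sum_s\lambda_s\int_{q_s(\zeta)}^{T_s}\Gamma_s(t)\,dt\,d\zeta=\beta^2Q(P)-\beta^2\int_0^1Q(p).$$
By (11), $\mathcal G(q)=\sum_s\lambda_s\psi(q_s)-\beta^2\int Q(p)$ and $\sum_s\lambda_sT_s=\beta^2(\mathbf 1,\Delta P)$. Substituting in (10) and using (19), we obtain
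$$F(\beta)\le\beta\mathcal V(u)+\tfrac12\beta^2Q(\mathbf 1-P)\le\beta\mathcal V(u)+\tfrac14 .$$
Finally, $\beta\limsup E\xi(J)\le F(\beta)+\log2$. This proves the following.

**Lemma 6.** *For a profile with $|S|\ge2$ and positive entries, and for every $\beta>0$, there are controls with $\nu_s(r)\le\beta^2$ such that the block model satisfies*
$$\limsup_{N\to\infty} E\xi(J)\le\mathcal V(u)+1/\beta .$$

We can now state the main result.

**Theorem 2.** *The following hold uniformly over admissible $J$, as $N\to\infty$.*

1. *$E\xi(J)=\mathcal E(\Delta)+o(1)$ and $\operatorname{Var}\xi(J)=O(1/N)$.*
2. *For every $\varepsilon>0$ there is a randomized algorithm that reads $J$ and $\Delta$, uses $O_{\varepsilon,L}(N^2)$ operations, and returns $\sigma\in\{\pm1\}^N$ with $\mathcal H(\sigma)\ge\xi(J)-\varepsilon$ with probability $1-o(1)$.*

*In particular, let $H$ have i.i.d. centered sub-Gaussian entries of variance one, and let $m/n\to\alpha$. Then $\xi_p/\sqrt n\to e(\alpha)$ in $L^2$. With probability $1-o(1)$, $O_\varepsilon(n^2)$ operations find binary $x,y$ with $y^THx\ge(e(\alpha)-\varepsilon)\sqrt n$.*

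*Proof.* The variance bound follows from the Efron–Stein inequality.

*Step 1: comparing profiles.* Put $\|D\|_\square=N^{-2}\max_{x,y\in[-1,1]^N}x^TDy$. For admissible $J,J'$ and every $\beta>0$,
$$|E\xi(J)-E\xi(J')|\le1/\beta+\beta\|\Delta-\Delta'\|_\square+O(\beta^2N^{-1/2}).\tag{20}$$
To see this, replace $E\xi$ by the free energy divided by $\beta$, at a cost of at most $\log2/\beta$. Lindeberg's method, as in [7], makes the entries Gaussian at the cost of the last term. Along the Gaussian interpolation between the two models, the free energy has derivative
$$\frac{\beta^2}{4N^2}\sum_{i,j}(\Delta_{ij}-\Delta'_{ij})\big(1-E[\sigma_i\sigma'_i\sigma_j\sigma'_j]\big),$$
where $\sigma,\sigma'$ are two Gibbs replicas. This is at most $\beta^2\|\Delta-\Delta'\|_\square/2$ in absolute value.

*Step 2: block models.* For a profile with positive entries, Lemmas 1 and 6 show that the block model satisfies $E\xi(J)\to\mathcal E(\Delta)$. By (4) and (20), the same holds when zero entries are allowed.

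Two consequences follow. Profiles with the same block model have the same value $\mathcal E$. Also, applying (20) to the block models of two profiles on $\{1,\dots,N\}$ gives
$$|\mathcal E(\Delta)-\mathcal E(\Delta')|\le2\|\Delta-\Delta'\|_\square^{1/2}.\tag{21}$$

*Step 3: general profiles.* Fix $\delta>0$ with $1/\delta$ an integer. We use the weak regularity lemma [13] in its deterministic algorithmic form [12]. In $O_\delta(N^2)$ operations it partitions the sites into boundedly many classes, so that $\Delta$ is within $\delta$ of its matrix of block averages in $\|\cdot\|_\square$.

List the sites class by class, cut the list into $k=k(\delta)$ nearly equal pieces, and round the averages. This gives labels $s(i)\in\{1,\dots,k\}$ and a symmetric $k\times k$ matrix $D$ with entries in $\{\delta,2\delta,\dots,1\}$ such that
$$\|\Delta-\bar\Delta\|_\square=O(\delta),\qquad\bar\Delta_{ij}=D_{s(i)s(j)} .$$
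There are only finitely many such $D$; we give each uniform weights. By (20), (21) and Step 2, both $E\xi(J)$ and $\mathcal E(\Delta)$ equal $\mathcal E(D)+O(\sqrt\delta)+o(1)$. This proves part 1.

*Step 4: the algorithm.* For each $D$, fix the controls of Lemma 6. They satisfy $\mathcal V_D(u)\ge\mathcal E(D)-1/\beta$. Form $J'=\sqrt{1-\delta}\,J+\sqrt\delta\,G$, where $G$ is an independent symmetric matrix with standard normal entries off the diagonal and zeros on it. With probability $1-o(1)$, this changes all energies by $O(\sqrt\delta)$.

Run the algorithm of Lemma 1 on $J'$ with the labels and controls above. Since $\nu_s\le\beta^2$, (4) gives
$$\mathcal V_{\Delta'}(u)\ge\mathcal V_D(u)-O(\beta\sqrt\delta)-o(1).$$
Choosing first $\beta$ large and then $\delta$ small proves part 2.

*Step 5: the Little form.* Here $N=n+m$. By Step 2, the profile of $J$ has the same value as the two-point profile with weights $(n/N,m/N)$, $\Delta_{12}=1$ and $\Delta_{11}=\Delta_{22}=0$. By (3), that value is $N^{-3/2}n\sqrt m\,e(m/n)$. Since $\xi_p/\sqrt n=N^{3/2}\xi(J)/(n\sqrt m)$, the last statement follows. ∎

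For example, let $J_{ij}=\pm w_{ij}$, with arbitrary $w_{ij}\in[0,1]$ and independent uniform signs. Then $\Delta_{ij}=J_{ij}^2$, so the algorithm needs only $J$.

## 3 Dependence of the ground state energy on the aspect ratio

We now compare (2) with (1). Exchanging $u$ and $v$ gives $e(1/\alpha)=e(\alpha)/\sqrt\alpha$, so it suffices to consider $\alpha\ge1$. Recall that $e(1)=2\xi_{SK}$ by the balanced case of [9, Section 9].

For any two controls, Itô's isometry gives
$$a(u,v)=E\Big[\int u\,dW\int\sqrt{Ev_r^2}\,dW_r\Big]\le\sqrt{2/\pi},$$
because the second integral is Gaussian with variance at most one. Hence
$$e(\alpha)\le2\xi_{SK}+\sqrt{2/\pi}\,(\sqrt\alpha-1).$$
Fixing $x$ and optimizing only $y$ shows that $e(\alpha)\ge\sqrt{2\alpha/\pi}$.

To improve the lower bound in (1), we run a nearly optimal SK control at different speeds in the two layers. Apply Section 2.4 to two equal classes with $\Delta\equiv1$, which is the SK model, and take $\beta$ large. Both classes receive the same control $u$, with $h(r)=\beta^2Pr$ and $\nu=P$. Also $\Gamma'=\beta^{-2}$ on $[0,h(1)]$, and $P\to1$ as $\beta\to\infty$ by (19). Put
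$$b(r)=\sqrt P\,Eu_r=\beta P\,EC\big(h(r),X_{h(r)}\big),\qquad I(r)=\int_0^rb .$$
Then $I(1)=\mathcal V(u)\to\xi_{SK}$ and $b(0)=P$. Since $\frac d{dt}EC=-\gamma/\beta^2$, the function $b$ is concave and nonincreasing.

The function $P-b$ is thus convex and vanishes at zero. Its integral over $[0,\frac12]$ is therefore at most a quarter of its integral over $[0,1]$. Equivalently,
$$\chi:=2I(\tfrac12)-I(1)\ge\tfrac12\big(P-I(1)\big).$$

For $0\le\eta<1$, let $\varphi_\pm$ be the increasing bijections of $[0,1]$ that are linear on each half and satisfy $\varphi_\pm(\frac12)=\frac{1\pm\eta}2$. After a time change of the Brownian motion, $u^\pm_r=\sqrt{\varphi_\pm'(r)}\,u_{\varphi_\pm(r)}$ is a control. Since $\varphi_+'\varphi_-'=1-\eta^2$,
$$a(u^\mp,u^\pm)=\sqrt{1-\eta^2}\int_0^1b\circ\varphi_\mp=\frac{I(1)\pm\eta\big(2I(\frac{1\mp\eta}2)-I(1)\big)}{\sqrt{1-\eta^2}}\ge I(1)\pm\eta\chi-\eta^2 .$$
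The last step uses $0\le b\le1$. It follows that
$$e(\alpha)\ge(1+\sqrt\alpha)\big(I(1)-\eta^2\big)+(\sqrt\alpha-1)\eta\chi .$$
Take $\eta=\chi(\sqrt\alpha-1)/(2+2\sqrt\alpha)$ and let $\beta\to\infty$. This gives the lower bound in the next theorem.

**Theorem 3.** *For every $\alpha\ge1$,*
$$(1+\sqrt\alpha)\,\xi_{SK}+\frac{(1-\xi_{SK})^2}{16}\cdot\frac{(\sqrt\alpha-1)^2}{1+\sqrt\alpha}\ \le\ e(\alpha)\ \le\ 2\xi_{SK}+\sqrt{\frac2\pi}\,(\sqrt\alpha-1).$$
*The function $e$ is convex in $\sqrt\alpha$. The ratio $e(\alpha)/(1+\sqrt\alpha)$ is invariant under $\alpha\mapsto1/\alpha$, and it increases strictly on $[1,\infty)$ from $\xi_{SK}$ to $\sqrt{2/\pi}$. In particular, the lower bound in (1) is exact if and only if $\alpha=1$.*

*Proof.* The bounds, the symmetry and the limit at infinity follow from the discussion above. By (2), $e$ is a supremum of affine functions of $\sqrt\alpha$. Likewise, the ratio is a supremum of affine functions of $\sqrt\alpha/(1+\sqrt\alpha)$, and so it is convex in that variable. The lower bound shows that its only minimum is at $\alpha=1$. This gives strict monotonicity. ∎

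## 4 Conclusion

For every aspect ratio, the ground state energy of the asymmetric Little model is the control value (2), and it can be approached in quadratic time. The two constants in Stojnic's bounds (1) are the infimum and the supremum of the normalized energy over all aspect ratios. The formula and the algorithm persist for independent sub-Gaussian interactions with any bounded variance profile.

We have not estimated the rate of convergence or the dependence of the running time on the accuracy. Nor do we treat external fields, sparse profiles on their own scale, or the minmax form of [20].
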